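\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\smin}{\lambda_{\min}}
\newcommand{\smax}{\lambda_{\max}}
\newcommand{\gmle}{\Gamma_{MLE}}
\newcommand{\gsm}{\Gamma_{SM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\poly}{poly}

\title{Borrow from the Hot Half:\\ A Short Proof that Annealed Score Matching\\ is Sample-Efficient}
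\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching fits a model through the gradient of its log-density. It needs no normalizing constant, but on multimodal data it can need exponentially more samples than maximum likelihood. \citet{qr} showed that annealing avoids this for mixtures of Gaussians with a shared covariance. The asymptotic covariance of their estimator is bounded by the squared norm of the inverse Fisher matrix, times a polynomial that does not depend on the number of components. Their proof bounds the mixing time of a tempered Langevin diffusion using two Markov chain decomposition theorems.

We give a short proof that needs no mixing time bound. At each noise level, the Hessian of the score matching loss is proportional to the rate at which noise destroys Fisher information. On the upper half of the noise range the mixture is strongly log-concave, so the Hessian also controls the information that is left. Pairing each low noise level with a high one bounds the Hessian from below, with a dimension-free constant. The rest is a moment estimate, and the final polynomial is explicit. We also restore two endpoint terms that are missing from the original formula for the empirical loss.
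\end{abstract}

\section{Introduction}

An energy-based model specifies a density only up to normalization, and the normalizing constant makes its likelihood expensive to optimize. Score matching \citep{hyv} fits $\nabla_x\log p$, in which that constant does not appear. \citet{khr} identified the price: the efficiency of score matching is governed by a Poincar\'e constant, which is exponentially large already for two well-separated Gaussians.

The usual remedy, due to \citet{se}, is to fit the scores of the data convolved with many levels of Gaussian noise. \citet{qr} gave the first proof that this helps statistically. They treat the noise level $\beta$ as an extra coordinate and apply score matching to the pair $(x,\beta)$. Consider a Gaussian mixture in $\R^d$ whose means lie in a ball of radius $D$ and whose shared covariance has extreme eigenvalues $\smin,\smax$. Their main theorem\footnote{Theorem 6 of arXiv:2306.09332, whose numbering we use throughout. Their Theorem 3, also labelled ``Main'', is the general reduction that we prove in Section~\ref{s:framework}.} says that the resulting estimator of the means is consistent and asymptotically normal, with covariance
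\begin{equation}\label{eq:goal}
\|\gsm\|_{OP}\le \poly(D,d,\smax,\smin^{-1})\,\|\gmle\|_{OP}^2 .
\end{equation}

The central step of their proof is a Poincar\'e inequality for \emph{all} functions of $(x,\beta)$. The theorem uses it only for derivatives of the log-likelihood in the parameter. Each such function is a ratio of two solutions of the heat equation, so its variance obeys an exact differential identity in $\beta$. Our proof integrates this identity.

The contributions are the following.
\begin{enumerate}[leftmargin=*]
\item {\bf A direct bound on the Hessian.} For these functions, the Poincar\'e inequality holds with constant $5(\smax+14D^2)$. The proof consists of three lemmas of a few lines each (Section~\ref{s:poincare}). They replace a discrete and a continuous decomposition theorem, a canonical paths argument, and $\chi^2$ estimates between components, which together gave a constant of order $D^{22}d^2\smax^9\smin^{-2}$.
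\item {\bf A complete elementary proof of the main theorem.} We prove all three of its parts, with an explicit polynomial in \eqref{eq:goal}. Integral formulas for Hermite tensors, the Fa\`a di Bruno formula, chaining, and log-Sobolev inequalities for mixtures are no longer needed. We quote only the Poincar\'e inequality for strongly log-concave densities and the classical limit theorems, which the original proof also relies on.
\end{enumerate}

Two formulas in \citet{qr} need correcting. Their integration by parts in $\beta$ omits the endpoint terms. We keep their population loss unchanged and restore these terms in its empirical version. Also, the factor $2$ in their general reduction should be $3$. Appendix~\ref{a:examples} shows that the uncorrected statements are false.

\subsection{Discussion and related work}

{\bf Score matching:} Generalized score matching was introduced by \citet{lyu}. The reduction from efficiency to a Poincar\'e inequality is due to \citet{khr} and was extended by \citet{qr}. Both papers note that a restricted inequality suffices, and \citet{pab} use this for polynomial exponential families. Endpoint terms like ours appear in the time score matching loss of \citet{choi}.

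We know of no other proof of \eqref{eq:goal}; later work treats different estimators. \citet{ckmm} prove that the denoising diffusion estimator is asymptotically efficient when the noise is integrated out exactly and the time horizon grows with the sample size. \citet{lh} prove a result of this kind for mixed linear regression. \citet{lkl} and \citet{dmwc} study the recovery of the weight in a mixture of two components.

\paragraph{Information along the heat flow:} Relative entropy decays under Gaussian smoothing at a rate given by the score matching loss. This form of de Bruijn's identity is found in \citet{guo,lyu}, and it underlies \citet{sdme} and \citet{ckmm}. Our Lemma~\ref{l:dissipation} is its version for two infinitesimally close distributions. \citet{kg} showed that monotone weights on the noise levels turn a diffusion loss into a likelihood bound for noised data, and we use monotonicity in the same spirit. The contribution here is to combine these known ideas into a proof of \eqref{eq:goal}.

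\paragraph{Sampling by annealing:} The decomposition theorems used by \citet{qr} come from the analysis of simulated tempering by \citet{glr}. We use instead that enough Gaussian noise makes a compactly supported measure strongly log-concave, as observed by \citet{zim} and \citet{bgmz}. Although the main theorem does not need it, Appendix~\ref{a:mixing} shows that the same method also recovers the polynomial mixing bound of \citet{qr}.

\section{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\subsection{Generalized Score Matching}

Let $p$ and $p_\theta$ be smooth positive densities on a Euclidean domain, and let $M(x)$ be a differentiable field of positive definite matrices. The generalized score matching loss is
\[
D_{GSM}(\theta)=\tfrac12\,\E_p\big\|\sqrt{M}\,(\nabla\log p_\theta-\nabla\log p)\big\|^2 .
\]
A \emph{sample loss} is a function $l_\theta$ of one observation such that $\E\, l_\theta-D_{GSM}(\theta)$ does not depend on $\theta$. The estimator minimizes the average $\hat L_n(\theta)$ of $l_\theta$ over $n$ independent observations. On $\R^d$, given enough decay, integration by parts provides the sample loss
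\begin{equation}\label{eq:hyv}
l_\theta=\tfrac12\big\|\sqrt M\,\nabla\log p_\theta\big\|^2+\dv(M\nabla\log p_\theta).
\end{equation}

\subsection{Dirichlet forms and Poincar\'e inequalities}

Put $\cE(g)=\E_p\langle\nabla g,M\nabla g\rangle$. The \emph{Poincar\'e constant} $C_P$ is the least $C$ such that $\Var_p(g)\le C\cE(g)$ for all $g$.

Following \citet{mcf}, \citet{qr} consider diffusions with noise coefficient $\sqrt{2M}$ and drift $(M+Q)\nabla\log p+\dv(M+Q)$. Here $Q(x)$ is skew-symmetric and the divergence is taken row by row. By the product rule the generator is $\mathcal Lg=p^{-1}\dv(p\,(M+Q)^\top\nabla g)$, so one integration by parts gives $-\E_p[g\mathcal Lg]=\cE(g)$. Hence $C_P$ is the Poincar\'e constant of each of these diffusions.

\begin{lemma}[\citealp{bl}, Theorem 4.1; also the Bakry--\'Emery criterion]\label{l:bl}
Let $q$ be a smooth positive density on $\R^d$ with $-\nabla^2\log q\succeq\alpha I$ everywhere, where $\alpha>0$. Then $\Var_q(g)\le\alpha^{-1}\E_q\|\nabla g\|^2$ for every $C^1$ function $g\in L^2(q)$.
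\end{lemma}

\subsection{Asymptotic efficiency}

The next lemma is the classical limit theorem for smooth M-estimators. Appendix~\ref{a:mest} recalls its proof.

\begin{lemma}\label{l:mest}
Let $l_\theta$ be $C^2$ in $\theta\in\R^m$. Suppose that, on each compact set of parameters, $l_\theta$ and its first two derivatives are dominated by a square-integrable function of the observation. Let $\Theta^*$ be the set of minimizers of $L(\theta)=\E\,l_\theta$, and let $\theta^*\in\Theta^*$.
\begin{enumerate}[label=(\alph*)]
\item If $T$ is compact and disjoint from $\Theta^*$, then $\Pr[\inf_T\hat L_n\le\hat L_n(\theta^*)]\to0$.
\item Suppose $H=\nabla^2L(\theta^*)\succ0$, and let $S$ be a sufficiently small neighborhood of $\theta^*$. With probability tending to one, $\hat L_n$ has a unique minimizer $\hat\theta_n$ in $S$. Moreover $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\cN(0,\gsm)$, where
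\begin{equation}\label{eq:sandwich}
\gsm=H^{-1}VH^{-1},\qquad V=\Cov(\nabla_\theta l_{\theta^*}).
\end{equation}
\end{enumerate}
\end{lemma}

\section{The Framework for Analyzing Generalized Score Matching}\label{s:framework}

This section contains the reduction of \citet{khr} and \citet{qr}. The argument is theirs, and we include it to keep the proof self-contained.

Suppose $p_{\theta^*}=p$. Write $\partial_v$ for the derivative in $\theta$ along a vector $v$, and set
\[
g_v=\partial_v\log p_\theta\big|_{\theta=\theta^*}.
\]
The Fisher matrix $J$ is given by $v^\top Jv=\Var_p(g_v)$, and $\gmle=J^{-1}$. The \emph{restricted Poincar\'e constant} $C_R$ is the least $C$ such that $\Var_p(g_v)\le C\cE(g_v)$ for all $v$. Clearly $C_R\le C_P$.

\begin{theorem}[General sample complexity bound]\label{t:framework}
Suppose that $J\succ0$, that $C_R<\infty$, and that $D_{GSM}$ can be differentiated twice under the expectation. Then $H\succeq J/C_R$, and the asymptotic covariance \eqref{eq:sandwich} satisfies
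\begin{equation}\label{eq:framework}
\|\gsm\|_{OP}\le C_R^2\,\|\gmle\|_{OP}^2\,\|V\|_{OP}.
\end{equation}
For the loss \eqref{eq:hyv}, the right side is at most $3C_P^2\|\gmle\|_{OP}^2\sum_{k=1}^3\|\Cov(T_k)\|_{OP}$, where
\[
\langle v,T_1\rangle=\langle\nabla g_v,M\nabla\log p\rangle,\qquad
\langle v,T_2\rangle=\langle\nabla g_v,\dv M\rangle,\qquad
\langle v,T_3\rangle=\Tr(M\nabla^2g_v).
\]
\end{theorem}

\begin{proof}
The difference $\nabla\log p_\theta-\nabla\log p$ vanishes at $\theta^*$, and its derivative along $v$ is $\nabla g_v$. Therefore $v^\top Hv=\cE(g_v)\ge v^\top Jv/C_R$. This gives $\|H^{-1}\|_{OP}\le C_R\|\gmle\|_{OP}$, and \eqref{eq:framework} follows. For the loss \eqref{eq:hyv} we have $\nabla_\theta l_{\theta^*}=T_1+T_2+T_3$, so $V\preceq3\sum_k\Cov(T_k)$ by Cauchy--Schwarz.
\end{proof}

\section{Benefits of Annealing: A Proof by the Heat Equation}

\begin{assumption}\label{a:mix}
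The data distribution is $p^0=\sum_{i=1}^Kw_i\,\cN(\mu_i^*,\Sigma)$ on $\R^d$. The weights are positive, and the means are distinct and lie in a ball of radius $D$. The extreme eigenvalues of $\Sigma$ are $\lambda:=\smin>0$ and $\smax$, and $D^2\ge\lambda$. The weights and $\Sigma$ are known, and the parameter is $\theta=(\mu_1,\dots,\mu_K)\in\R^{dK}$.
\end{assumption}

This is the setting of \citet{qr}. They too enlarge $D$ so that $D^2\ge\lambda$. Positive weights and distinct means are implicit in their statement, since $\gmle$ does not exist otherwise.

\begin{defn}[The annealed family of \citealp{qr}]
Let $B=14D^2/\lambda-1$, and let $r$ be the probability density on $[0,B]$ with
\[
r(\beta)\propto\exp\Big(-\frac{7D^2}{\lambda(1+\beta)}\Big).
\]
Let $\phi_i$ be the density of $\cN(\mu_i,\Sigma_\beta)$, where $\Sigma_\beta=\Sigma+\beta\lambda I$. Set
\[
p_\theta^\beta(x)=\sum_iw_i\phi_i(x),\qquad p_\theta(x,\beta)=r(\beta)\,p^\beta_\theta(x).
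\]
\end{defn}

We drop the subscript $\theta$ at the true parameter, and write $\E_\beta$ for expectation over $x\sim p^\beta$ with $\beta$ fixed. As in \citet{qr}, Section~\ref{s:framework} is applied to the family $p_\theta(x,\beta)$ with $M=I$. Thus $\gmle$ is the inverse Fisher matrix of this joint family, and
\[
D_{GSM}(\theta)=\tfrac12\,\E\big\|\nabla_{x,\beta}\log p^\beta_\theta-\nabla_{x,\beta}\log p^\beta\big\|^2 .
\]
An observation is a data point $X_0\sim p^0$ together with independent draws $\beta\sim r$ and $\xi\sim\cN(0,I)$ made by the learner. With $X_b=X_0+\sqrt{b\lambda}\,\xi$, the pair $(X_\beta,\beta)$ has density $p(x,\beta)$.

We record three elementary facts. First, every $\phi_i$, and hence $p_\theta^\beta$, solves the heat equation
\begin{equation}\label{eq:heat}
\partial_\beta\phi_i=\tfrac\lambda2\Delta_x\phi_i .
\end{equation}
Second, $B\ge13$, and $\lambda(1+\beta)\ge7D^2$ on the \emph{hot half} $[B/2,B]$. The normalizing constant of $r$ is therefore at least $B/(2e)\ge1$, and
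\begin{equation}\label{eq:r}
r\le1,\qquad 0\le(\log r)'\le7D^2/\lambda .
\end{equation}
Third, if $A$ is any mixed derivative in $(x,\beta,\theta)$, then
\begin{equation}\label{eq:ratio}
R[A]:=\frac{Ap_\theta^\beta}{p_\theta^\beta}=\sum_i\frac{w_i\phi_i}{p^\beta_\theta}\cdot\frac{A\phi_i}{\phi_i}
\end{equation}
is a convex combination of the ratios $A\phi_i/\phi_i$, which are polynomials in $x$. Every derivative of $\log p_\theta^\beta$ is a polynomial in the $R[A]$. It is thus bounded by a polynomial in $\|x\|$, uniformly for $\beta\in[0,B]$ and $\theta$ in a compact set. Since $p^\beta$ has Gaussian tails, this justifies all differentiations under the integral and all integrations by parts in $x$ below.

\begin{prop}[Sample loss]\label{p:loss}
Let $s_\theta(x,\beta)=\log p_\theta^\beta(x)$. A sample loss for $D_{GSM}$ is
\begin{equation}\label{eq:loss}
\begin{split}
l_\theta={}&\Big(\tfrac12\|\nabla_{x,\beta}s_\theta\|^2+\Delta_{x,\beta}s_\theta+(\log r)'\,\partial_\beta s_\theta\Big)(X_\beta,\beta)\\
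&+r(0)\,\partial_\beta s_\theta(X_0,0)-r(B)\,\partial_\beta s_\theta(X_B,B).
\end{split}
\end{equation}
\end{prop}

\begin{proof}
Expand the square in $D_{GSM}$. With all derivatives taken in $(x,\beta)$, the cross term is
\[
-\iint r\,\langle\nabla s_\theta,\nabla p^\beta\rangle\,dx\,d\beta
=\iint p^\beta\,\dv(r\nabla s_\theta)\,dx\,d\beta-\Big[r(\beta)\,\E_\beta\,\partial_\beta s_\theta\Big]_{\beta=0}^{B},
\]
and $\dv(r\nabla s_\theta)=r\,(\Delta s_\theta+(\log r)'\partial_\beta s_\theta)$.
\end{proof}

\begin{remark}
The first line of \eqref{eq:loss} is the formula in Proposition 4 of \citet{qr}. By itself it is not a sample loss for $D_{GSM}$, and its minimizer can be inconsistent (Appendix~\ref{a:endpoint}). The second line needs no additional data.
\end{remark}

The next two theorems bound the factors $C_R$ and $\|V\|_{OP}$ in \eqref{eq:framework}. In both, $\theta^*$ is any parameter with $p_{\theta^*}^0=p^0$. Put $\Lambda=\smax+14D^2$, so that $\lambda B\le\Lambda$ and $\Sigma_\beta\preceq\Lambda I$ on $[0,B]$.

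\begin{theorem}[Restricted Poincar\'e constant]\label{t:poincare}
Under Assumption~\ref{a:mix}, $\Var(g_v)\le5\Lambda\,\E\|\nabla_xg_v\|^2$ for every $v$. In particular $C_R\le5\Lambda$.
\end{theorem}

\begin{theorem}[Smoothness]\label{t:smooth}
Under Assumption~\ref{a:mix}, the loss \eqref{eq:loss} satisfies
\[
\|V\|_{OP}\lesssim\frac{d^2}{\lambda}\Big(d+\frac{1+D^2}{\lambda}\Big)^2 .
\]
\end{theorem}

Together they give the theorem of Qin and Risteski.

\begin{theorem}[Main, polynomial sample complexity]\label{t:main}
Under Assumption~\ref{a:mix}, let $\Theta^*$ be the set of minimizers of $D_{GSM}$, and let $\hat L_n$ be the empirical average of \eqref{eq:loss}.
\begin{enumerate}
\item A parameter $\theta$ lies in $\Theta^*$ if and only if $p^0_\theta=p^0$, and if and only if some permutation $\pi$ satisfies $\mu_{\pi(i)}=\mu_i^*$ and $w_{\pi(i)}=w_i$ for all $i$.
\item If $\theta^*\in\Theta^*$ and $T$ is a compact set on which $p^0_\theta\ne p^0$, then $\Pr[\inf_T\hat L_n<\hat L_n(\theta^*)]\to0$.
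\item Let $S$ be a sufficiently small neighborhood of $\theta^*\in\Theta^*$. With probability tending to one, $\hat L_n$ has a unique minimizer $\hat\theta_n$ in $S$. Moreover $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\cN(0,\gsm)$, where
\[
\|\gsm\|_{OP}\lesssim(\smax+D^2)^2\,\frac{d^2}{\smin}\Big(d+\frac{1+D^2}{\smin}\Big)^2\,\|\gmle\|_{OP}^2 .
\]
\end{enumerate}
\end{theorem}

The polynomial factor does not depend on the number of components, on the weights, or on how close the means are to each other.

\subsection{Bounding the restricted Poincar\'e constant}\label{s:poincare}

{\bf Notation:} Fix $v$. Write $q=p^\beta$ and $u=\partial_vp^\beta_\theta|_{\theta=\theta^*}$, so that $g:=g_v=u/q$. Define
\[
F(\beta)=\E_\beta\,g^2,\qquad G(\beta)=\E_\beta\|\nabla_xg\|^2 .
\]
For every $\beta$ we have $\E_\beta\,g=\int u\,dx=0$. Theorem~\ref{t:poincare} therefore states that $\int_0^BrF\le5\Lambda\int_0^BrG$.

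\paragraph{Information lost to noise:} The Fisher information $F$ decreases at a rate given by $G$.

\begin{lemma}\label{l:dissipation}
$F'=-\lambda G$.
\end{lemma}

\begin{proof}
Both $u$ and $q$ solve \eqref{eq:heat}, and $\nabla_x u-g\nabla_x q=q\nabla_x g$. Differentiating $F=\int u^2/q\,dx$ and integrating by parts,
\[
F'=\frac\lambda2\int\big(2g\,\Delta_x u-g^2\Delta_x q\big)\,dx
=-\lambda\int\langle\nabla_x g,\nabla_x u-g\nabla_x q\rangle\,dx=-\lambda G.\qedhere
\]
\end{proof}

\paragraph{Information left in the hot half:} For large $\beta$, the function $G$ controls $F$ itself.

\begin{lemma}\label{l:hot}
If $\beta\in[B/2,B]$, then $\Var_{q}(f)\le2\Lambda\,\E_\beta\|\nabla_xf\|^2$ for every $C^1$ function $f\in L^2(q)$. In particular $F(\beta)\le2\Lambda G(\beta)$.
\end{lemma}

\begin{proof}
We have $\log q(x)=-\frac12x^\top\Sigma_\beta^{-1}x+\log\sum_ic_i\exp(x^\top\Sigma_\beta^{-1}\mu_i^*)$, where the $c_i>0$ do not depend on $x$. Hence
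\begin{equation}\label{eq:hess}
-\nabla_x^2\log q=\Sigma_\beta^{-1}-\Sigma_\beta^{-1}C_x\Sigma_\beta^{-1},
\end{equation}
where $C_x$ is the covariance of $\mu_i^*$ under the posterior law of $i$ given $x$. The means lie in a ball of radius $D$, so $C_x\preceq D^2I$. On the hot half $D^2I\preceq\frac17\Sigma_\beta$. Thus \eqref{eq:hess} is at least $\frac67\Sigma_\beta^{-1}\succeq I/(2\Lambda)$, and Lemma~\ref{l:bl} applies.
\end{proof}

\paragraph{Borrowing from the hot half:} We compare each $\beta\le B/2$ with $\beta+B/2$.

\begin{lemma}\label{l:shift}
Every nonnegative $C^1$ function $\Phi$ on $[0,B]$ satisfies
\[
\int_0^Br\Phi\le2\int_{B/2}^Br\Phi+\frac B2\int_0^Br|\Phi'| .
\]
\end{lemma}

\begin{proof}
For $\beta\le B/2$ we have $\Phi(\beta)\le\Phi(\beta+B/2)+\int_\beta^B|\Phi'|$. Since $r$ is nondecreasing, this gives
\[
(r\Phi)(\beta)\le(r\Phi)(\beta+B/2)+\int_0^Br|\Phi'|.
\]
Integrate over $[0,B/2]$ and add $\int_{B/2}^Br\Phi$ to both sides.
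\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poincare}]
Apply Lemma~\ref{l:shift} to $F$. By Lemmas~\ref{l:hot} and~\ref{l:dissipation},
\[
\int_0^BrF\le\Big(4\Lambda+\frac{\lambda B}2\Big)\int_0^BrG\le5\Lambda\int_0^BrG.\qedhere
\]
\end{proof}

\subsection{Smoothness under the natural parametrization}

We write the loss in terms of the ratios \eqref{eq:ratio} and bound all of them at once. The passage to a single component by convexity is the same idea as the perspective inequality of \citet{qr}.

Fix a unit vector $v=(v_1,\dots,v_K)$. For a function $f(x,\beta)$ put $\|f\|_{(k)}=\sup_\beta(\E_\beta|f|^k)^{1/k}$. This dominates the $L^k$ norms of $f(X_\beta,\beta)$, $f(X_0,0)$ and $f(X_B,B)$.

\begin{lemma}\label{l:ratio}
Let $A=\partial_v^a\partial_{x_j}^b\partial_\beta^c$ with $a\le1$ and $b,c\le2$. At $\theta=\theta^*$ we have $\|R[A]\|_{(6)}\lesssim\lambda^{-(a+b)/2}d^{\,c}$.
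\end{lemma}

\begin{proof}
Jensen's inequality in \eqref{eq:ratio} gives $\E_\beta|R[A]|^6\le\sum_iw_i\,\E_{\phi_i}|A\phi_i/\phi_i|^6$, so it suffices to treat one component. On $\phi_i$, the operator $\partial_v$ acts as $-\langle v_i,\nabla_x\rangle$, and $\partial_\beta$ acts as $\frac\lambda2\Delta_x$. Hence $A\phi_i$ is $(\lambda/2)^c$ times a sum of $d^c$ derivatives of $\phi_i$ in $x$. Each has order $k=a+b+2c\le7$ and is taken along vectors of length at most $1$.

Substitute $x=\mu_i+\Sigma_\beta^{1/2}z$. Such a derivative, divided by $\phi_i$, becomes
\[
e^{\|z\|^2/2}\,\partial_{e_1}\cdots\partial_{e_k}e^{-\|z\|^2/2},\qquad z\sim\cN(0,I),\quad\|e_m\|\le\lambda^{-1/2}.
\]
By the product rule, this is a signed sum of a bounded number of products of factors $\langle e_m,z\rangle$ and $\langle e_m,e_{m'}\rangle$, and each index occurs once in each product. Each $\langle e_m,z\rangle$ is a centered Gaussian of variance at most $1/\lambda$. By H\"older's inequality the $L^6$ norm is $\lesssim\lambda^{-k/2}$. Multiplying by $\lambda^cd^c$ gives the claim.
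\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
For each coordinate $y\in\{x_1,\dots,x_d,\beta\}$ we have $\partial_ys_\theta=R[\partial_y]$ and $\partial_y^2s_\theta=R[\partial_y^2]-R[\partial_y]^2$. So $l_\theta$ is the sum of the $d+1$ terms
\[
U_y=R[\partial_y^2]-\tfrac12R[\partial_y]^2
\]
and of three multiples of $R[\partial_\beta]$. By \eqref{eq:r}, the three coefficients are at most $7D^2/\lambda$ in absolute value.

The quotient rule reads $\partial_vR[A]=R[\partial_vA]-R[\partial_v]R[A]$. Lemma~\ref{l:ratio} and H\"older's inequality then give
\begin{equation}\label{eq:dR}
\big\|\partial_vR[\partial_{x_j}^b\partial_\beta^c]\big\|_{(3)}\lesssim\lambda^{-(1+b)/2}d^{\,c}\qquad(b,c\le2).
\end{equation}
Now $\partial_vU_y=\partial_vR[\partial_y^2]-R[\partial_y]\,\partial_vR[\partial_y]$. Since $\frac16+\frac13=\frac12$, we get $\|\partial_vU_{x_j}\|_{(2)}\lesssim\lambda^{-3/2}$ and $\|\partial_vU_\beta\|_{(2)}\lesssim\lambda^{-1/2}d^2$. The other three terms are covered by \eqref{eq:dR} with $b=0$ and $c=1$. Summing,
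\[
(v^\top Vv)^{1/2}\le\big(\E(\partial_vl_{\theta^*})^2\big)^{1/2}\lesssim\frac{d}{\lambda^{3/2}}+\frac{d^2}{\lambda^{1/2}}+\frac{D^2d}{\lambda^{3/2}}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The Fourier transform of a Gaussian has no zeros. Convolution with a Gaussian is therefore injective on finite linear combinations of point masses and their derivatives. We use this twice.

\emph{Part 1.} The loss $D_{GSM}$ is nonnegative, and it vanishes when $p_\theta^0=p^0$. Conversely, if it vanishes, then $\nabla_x\log p^0_\theta=\nabla_x\log p^0$ everywhere by continuity, so $p^0_\theta=p^0$. By injectivity, this equality is equivalent to $\sum_iw_i\delta_{\mu_i}=\sum_iw_i\delta_{\mu_i^*}$. The right side has $K$ distinct atoms, so equality holds exactly when the stated permutation exists.

\emph{Part 2.} The polynomial bounds noted after \eqref{eq:ratio} give the domination required in Lemma~\ref{l:mest}. Apply part (a) of that lemma, using Proposition~\ref{p:loss} and Part 1.

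\emph{Part 3.} Write $\theta^*=(\mu_1,\dots,\mu_K)$. If $v^\top Jv=0$, then $g_v\equiv0$, so $\sum_iw_i\langle v_i,\nabla_x\phi_i\rangle\equiv0$. By injectivity $\sum_iw_i\langle v_i,\nabla\delta_{\mu_i}\rangle=0$. The $\mu_i$ are distinct, so $v=0$. Thus $J\succ0$, and Theorems~\ref{t:framework} and~\ref{t:poincare} give $H\succeq J/(5\Lambda)\succ0$. Lemma~\ref{l:mest}(b) now yields uniqueness and asymptotic normality. Substituting Theorems~\ref{t:poincare} and~\ref{t:smooth} into \eqref{eq:framework} gives the bound on $\gsm$.
\end{proof}

\section{Conclusion}

Annealing helps because Fisher information is either destroyed by the noise or survives to a level where the mixture is log-concave, and the Hessian of the loss accounts for both parts. The Hessian bound uses only that $r$ is nondecreasing, and only the $x$-gradient of $g_v$. It therefore holds for every nondecreasing noise density on $[0,B]$, and also for the annealed loss that matches $\nabla_x\log p^\beta$ alone.

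\appendix

\section{Asymptotic normality: proof of Lemma~\ref{l:mest}}\label{a:mest}

We use the uniform law of large numbers \citep[Example 19.8]{vdv}. It says that if $f_\theta$ is continuous in $\theta$ on a compact set and has an integrable envelope, then its empirical means converge uniformly to its means, almost surely. Thus $\hat L_n\to L$ and $\nabla^2\hat L_n\to\nabla^2L$ uniformly on compact sets. Part (a) follows, because $\inf_TL>L(\theta^*)$.

For (b), take a closed ball $U$ centered at $\theta^*$ on which $\nabla^2L\succeq H/2$, and let $S\subseteq U$. With probability tending to one, $\hat L_n$ is strictly convex on $U$ and so has a unique minimizer $\hat\theta_n$ there. Since $U\cap\Theta^*=\{\theta^*\}$, part (a) gives $\hat\theta_n\to\theta^*$ in probability. Hence, with probability tending to one, $\hat\theta_n$ is interior to $S$, is the unique minimizer in $S$, and satisfies
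\[
0=\nabla\hat L_n(\hat\theta_n)=\nabla\hat L_n(\theta^*)+H_n(\hat\theta_n-\theta^*).
\]
Here $H_n$ is the average of $\nabla^2\hat L_n$ over the segment from $\theta^*$ to $\hat\theta_n$, so $H_n\to H$ in probability. As $\nabla L(\theta^*)=0$, the central limit theorem gives $\sqrt n\,\nabla\hat L_n(\theta^*)\xrightarrow{d}\cN(0,V)$. Slutsky's lemma finishes the proof. \qed

\section{A polynomial mixing time bound}\label{a:mixing}

This appendix is not used in the proof of Theorem~\ref{t:main}. The Continuously Tempered Langevin Dynamics of \citet{qr} is the reflected Langevin diffusion for $p(x,\beta)$, with Dirichlet form $\cE(f)=\E\|\nabla_{x,\beta}f\|^2$. Lemmas~\ref{l:hot} and~\ref{l:shift} also bound its full Poincar\'e constant. For $D,\smax\ge1$, the following improves their Theorem 4.

\begin{prop}
Under Assumption~\ref{a:mix}, $C_P\lesssim\smax+D^4\lambda^{-2}(1+d\lambda)$.
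\end{prop}

\begin{proof}
By density, it suffices to treat smooth $f$ with compact support in $\R^d\times[0,B]$. Now put
\[
m=\E_\beta f,\qquad F=\E_\beta(f-m)^2,\qquad G=\E_\beta\|\nabla_{x,\beta}f\|^2,\qquad\sigma=\nabla_x\log p^\beta,\qquad\kappa=1+\sqrt{d\lambda}.
\]
Formula \eqref{eq:hess} holds for all $\beta$ and gives $-\dv_x\sigma\le d/\lambda$. For smooth bounded $h$ with bounded gradient, integration by parts gives $\E_\beta h^2\|\sigma\|^2=-\E_\beta[2h\langle\nabla_xh,\sigma\rangle+h^2\dv_x\sigma]$. Since $2|h\langle\nabla_xh,\sigma\rangle|\le\frac12h^2\|\sigma\|^2+2\|\nabla_xh\|^2$, we obtain
\begin{equation}\label{eq:score}
\E_\beta\,h^2\|\sigma\|^2\le4\,\E_\beta\|\nabla_xh\|^2+\frac{2d}\lambda\,\E_\beta h^2,
\end{equation}
an inequality known from \citet{celsz}. By \eqref{eq:heat},
\[
m'=\E_\beta\big[\partial_\beta f-\tfrac\lambda2\langle\nabla_xf,\sigma\rangle\big],\qquad
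F'=2\,\E_\beta\big[(f-m)\big(\partial_\beta f-\tfrac\lambda2\langle\nabla_xf,\sigma\rangle\big)\big].
\]
Apply Cauchy--Schwarz, and \eqref{eq:score} with $h=1$ and $h=f-m$. This gives
\[
|m'|\le\kappa\sqrt G,\qquad|F'|\le2\lambda G+2\kappa\sqrt{FG}\le(2\lambda+B\kappa^2)G+F/B .
\]
Lemmas~\ref{l:hot} and~\ref{l:shift} then yield $\int rF\le(5\Lambda+\frac12B^2\kappa^2)\,\cE(f)+\frac12\int rF$. Since $r$ is nondecreasing, we also have
\[
r(\beta)\,(m(\beta)-m(B))^2\le B\int_\beta^Br\,(m')^2\le B\kappa^2\cE(f),
\]
so $\Var_r(m)\le B^2\kappa^2\cE(f)$. Altogether $\Var(f)=\int rF+\Var_r(m)\le(10\Lambda+2B^2\kappa^2)\,\cE(f)$. The claim follows from $B\le14D^2/\lambda$ and $D^2\ge\lambda$.
\end{proof}

\section{Why the two corrections are needed}\label{a:examples}

\subsection{The endpoint terms}\label{a:endpoint}

Take $d=1$ and $\Sigma=D=1$, so that $B=13$. Take two components with equal weights and means $\pm a$, where $a>0$ is small. Let $v=(1,-1)$ and $t=1+\beta$. Then
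\[
g_v=\frac xt\tanh\frac{ax}t-\frac at .
\]
As $a\to0$ we have $a^{-1}\partial_\beta g_v\to t^{-2}-2x^2t^{-3}$, with $|a^{-1}\partial_\beta g_v|\le1+2x^2$. Hence $a^{-1}\E_\beta\,\partial_\beta g_v\to-t^{-2}$.

Let $\tilde l_\theta$ be the first line of \eqref{eq:loss}. Proposition~\ref{p:loss} gives $\E\,\partial_vl_{\theta^*}=0$, so
\[
\frac1a\,\E\,\partial_v\tilde l_{\theta^*}=\frac1a\Big[r(\beta)\,\E_\beta\,\partial_\beta g_v\Big]_{\beta=0}^{13}
\longrightarrow r(0)\Big(1-\frac{e^{13/2}}{196}\Big)\ne0 .
\]
For small $a$, the true parameter is therefore not a critical point of $\E\,\tilde l_\theta$. By the uniform law of large numbers, the empirical gradient eventually has no zero in a fixed neighborhood of $\theta^*$. So no sequence of local minimizers converges to $\theta^*$.

\subsection{The constant in Theorem~\ref{t:framework}}

Fix $\varepsilon>0$ and let $h(y)=(1-y^2)(1-y^2+\varepsilon)^{-2/3}$. The solution of $y'=h(y)$ with $y(0)=0$ is a diffeomorphism from $\R$ to $(-1,1)$. Take
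\[
p_\theta(x)\propto y'(x)\,e^{\theta y(x)},\qquad\theta^*=0,\qquad M=(1-y^2)/h(y)^2 .
\]
Under $p$ the variable $y$ is uniform, and $\cE(f)=\E[(1-y^2)(df/dy)^2]$. This is the Dirichlet form of the Legendre operator, whose eigenvalues are $k(k+1)$. Thus $C_P=\frac12$, and $\gmle=1/\Var(y)=3$.

Up to a term that does not depend on $\theta$, the loss \eqref{eq:hyv} equals $\frac12\theta^2(1-y^2)-2\theta y$. The estimator is therefore asymptotically normal with $H=\frac23$, $V=\frac43$ and $\gsm=3$. Moreover
\[
T_1=T_3=-2y+\frac{4y}3\cdot\frac{1-y^2}{1-y^2+\varepsilon},\qquad T_2=-2y-2T_1 .
\]
As $\varepsilon\to0$, all three converge boundedly to $-2y/3$. Hence $C_P^2\,\gmle^2\sum_k\Var(T_k)\to\frac14\cdot9\cdot\frac49=1$, and the factor $3$ cannot be lowered.

\end{document}
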